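\documentclass[11pt]{article}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb,fullpage,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\Hb}{\bar{\mathbf{H}}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{\bf Parallel Stochastic Newton Method for Banded Convex Functions:\\ Below the $\sqrt\kappa$ Barrier}
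\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a parallel stochastic Newton method that minimizes any smooth strongly convex function with a banded Hessian in $\kappa^{1/4+o(1)}\log(1/\varepsilon)$ gradient evaluations, where $\kappa$ is the condition number. The bound is independent of the dimension $n$, and the arithmetic cost is $n\kappa^{1/4+o(1)}\log(1/\varepsilon)$. Without strong convexity, the error after $k$ gradients is $k^{-4+o(1)}$. Accelerated gradient descent gives $\sqrt\kappa$ and $k^{-2}$. The method uses only gradients and the sparsity pattern. It needs neither a Lipschitz Hessian nor a decomposition of the objective into convex terms.
\end{abstract}

{\footnotesize\tableofcontents}

\section{Introduction}

This work concerns the problem $\min_{x\in\R^n}f(x)$, where $f$ is smooth and strongly convex and each variable interacts with only a few others. Problems in control, time series analysis and discretized variational calculus often have this form, and their Hessians are banded.

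Mutn\'y and Richt\'arik \cite{PSN} proposed a parallel stochastic Newton method (PSN) that combines Newton steps on overlapping sets of coordinates. They singled out banded problems, sampled in windows of consecutive coordinates, as a promising class. Their method takes its curvature from one fixed matrix, and their banded examples are quadratic. A banded quadratic is easy: a few gradients reveal its matrix \cite{CPR}, and elimination then takes linear time.

Much less is known when the Hessian can change abruptly from point to point. To our knowledge, the best bounds available from gradients and the pattern alone make no use of the pattern. They are $O(\sqrt\kappa\log(1/\varepsilon))$ gradients for Nesterov's method \cite{Nes} and $O(n\log(\kappa/\varepsilon))$ for cutting planes \cite{NY}. The standard hard function in \cite{Nes} is tridiagonal, so no method that stays in the span of its gradients can improve on $\sqrt\kappa$, even on banded problems.

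We show that a randomized method which learns the curvature as it goes can take almost the square root of both bounds.

\subsection{Contributions}

The main result is Theorem~\ref{thm:band}: \emph{$\kappa^{1/4+o(1)}\log(1/\varepsilon)$ gradients suffice whenever the bandwidth is $\kappa^{o(1)}$.} It rests on Theorem~\ref{thm:core}, which gives $n^{1/2+o(1)}\kappa^{o(1)}$ gradients for every sparsity pattern of bounded degree and treewidth.

The method moves a probability distribution along a path on which the \emph{average} Hessian is well conditioned in the coordinates of the distribution. Sparsity has three consequences. This path has length about $\sqrt n$ for every convex $f$. It can be followed despite noise in every coordinate. A suitable mixture of scales also controls the variance that steep, rarely sampled parts of $f$ would otherwise cause.

Several ingredients are borrowed. The path is a variant of Gaussian variational approximation \cite{OA,CB}, whose sparsity is exploited in \cite{BFY}. Smoothing with parallel samples is used in \cite{DBW}. The exponential potential comes from robust interior point methods \cite{CLS}, the ordering of the variables from nested dissection \cite{Geo}, and the grouping of gradient differences from \cite{CPR}. The passage to windows is restricted Schwarz iteration \cite{CS}, analyzed through the decay of banded inverses \cite{DMS} in the spirit of \cite{SAZ}.

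\subsection{Notation}

Vectors are lowercase and matrices are bold. The Euclidean and spectral norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\|v\|_{\bA}^2=v^\top\bA v$. A pair $w=(u,\bU)$ has $\|w\|^2=\|u\|^2+\|\bU\|_F^2$ and the corresponding inner product. Unless stated otherwise, $z\sim N(0,\bI)$. We count exact real operations, including elementary functions and Gaussian draws.

\section{Main Assumptions and Sampling}

\subsection{Assumptions}

\begin{assumption}[Smoothness and strong convexity]\label{as:1}
The function $f$ is twice continuously differentiable, and $\mu\bI\preceq\nabla^2f(x)\preceq L\bI$ for all $x$, with known $0<\mu\le L$. We put $\kappa=L/\mu$ and write $x^*$ for the minimizer.
\end{assumption}

No modulus of continuity of the Hessian enters any bound.

\begin{assumption}[Sparsity]\label{as:2}
There is a known graph on $[n]$, of maximum degree at most $2b$, such that $\nabla^2_{ij}f\equiv0$ for distinct nonadjacent $i,j$. Every set $X$ of more than $b$ vertices splits into a nonempty separator of at most $b$ vertices and two sides of size at most $2|X|/3$, with no edge between the sides. These splittings are given.
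\end{assumption}

We say that $f$ has \emph{bandwidth} $b\ge1$ if $\nabla_{ij}^2f\equiv0$ for $|i-j|>b$. In that case the middle $b$ elements of $X$ form a separator. Assumption~\ref{as:2} also covers graphs of treewidth less than $b$ and degree at most $2b$.

\subsection{The elimination tree}

Split $[n]$ recursively. The separators and the final small sets, called \emph{bags}, form a binary tree with at most $h=\lceil\log_{3/2}n\rceil+1$ generations. Arrange each bag as a path and attach its child bags below its last vertex. This gives a rooted tree on $[n]$. Let $T_a$ consist of $a$ and its descendants. Vertices $i,j$ are \emph{comparable} if $i\in T_j$ or $j\in T_i$. Adjacent vertices of the graph are comparable.

A \emph{level} consists of the $j$th vertices of all bags in one generation. There are $D=bh$ levels, some possibly empty. Distinct vertices of a level are incomparable.

Fix an integer $q\ge1$. Starting at the root, group the generations into $q$ \emph{tiers} of at most $\lceil h/q\rceil$ consecutive generations. A vertex in tier $m$ is comparable with at most
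\begin{equation}\label{eq:n0}
n_0=D+b2^{\lceil h/q\rceil}=O(Dn^{2/q})
\end{equation}
vertices in tiers $1,\dots,m$.

Let $\cT$ be the set of matrices $\bX$ with $\bX_{ia}=0$ unless $i\in T_a$. These matrices are triangular in a common ordering, and $\cT$ is closed under products and inverses. Each row has at most $D$ nonzeros, so Cauchy--Schwarz gives
\begin{equation}\label{eq:col}
\|\bX\|\le\sqrt D\,\max_a\|\bX e_a\|\qquad(\bX\in\cT).
\end{equation}

\begin{definition}
A function $\psi$ is \emph{additive} if
$\psi(y+se_i+te_j)-\psi(y+se_i)-\psi(y+te_j)+\psi(y)=0$
for all $y,s,t$ and all incomparable $i,j$.
\end{definition}

The objective $f$ is additive. Additivity is preserved by linear combinations, averages and limits. It is also preserved by substitutions $y\mapsto u+\bX y$ with $\bX\in\cT$, because the subtrees of incomparable vertices are mutually incomparable. Thus, if $\psi$ is additive and $\bU\in\cT$, the derivatives of $\psi(y+t(u+\bU y))$ in $t$ are additive functions of $y$. When all coordinates outside one level are fixed, an additive function is a sum of univariate functions.

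\subsection{Samplings}

Put
\[
\rho=10\sqrt{\log(2n\kappa)},\qquad B=2D\rho,\qquad \sigma=B^q,\qquad \Theta=B^{q^2}.
\]
We write $X\lesssim Y$ if $X\le\Theta^{O(1)}Y$ with an absolute constant in the exponent. A term of norm $\lesssim Y$ is written $O_\Theta(Y)$. In particular $D,\rho,\sigma,4^q\lesssim1$.

\begin{definition}
A \emph{profile} is a diagonal matrix $\bS$ equal to $B^{j_m}$ on tier $m$, for integers $q\ge j_1\ge\dots\ge j_q\ge0$. Its probability is $p_\bS\propto\kappa^{-j_1/q}$. With $\bS$ and $z$ independent, put
\[
\xi=\bS z,\qquad \omega=\bS^{-1}z.
\]
\end{definition}

Profiles are indexed by their sequences, so there are at most $4^q$ of them. Each satisfies $\bI\preceq\bS\preceq\sigma\bI$. Gaussian integration by parts gives $\E\nabla\psi(\xi)=\E[\psi(\xi)\omega]$.

The purpose of the profiles is that a steep region which is rarely hit under one profile is often hit under a wider one.

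\section{The Algorithm}

\subsection{States and residuals}

If $\nabla f(x^0)=0$ there is nothing to do. Otherwise translate and rescale so that $x^0=0$, $\mu=1$ and $\|\nabla f(0)\|=1$. Then $L=\kappa$ and $\|x^*\|\le1$. Let $f_\beta=\beta f+\frac12\|\cdot\|^2$.

A \emph{state} is a triple $(x,\bC,\beta)$ with $\bC\in\cT$ invertible and $\beta\ge0$. It defines the additive convex function $\phi(y)=f_\beta(x+\bC y)$. Its Hessian $\bH(y)$ satisfies
\begin{equation}\label{eq:sand}
(1+\beta)\bC^\top\bC\preceq\bH(y)\preceq\kappa(1+\beta)\bC^\top\bC .
\end{equation}
Inside an expectation, $\bH$ stands for $\bH(\xi)$. Define
\begin{equation}\label{eq:mom}
g=\E\nabla\phi(\xi),\qquad
\Hb=\E\bH=\E[\nabla\phi(\xi)\omega^\top],\qquad
\bQ=\E[\bH\bS^2]=\E[\nabla\phi(\xi)\xi^\top].
\end{equation}
The \emph{residual} is $r=(\zeta,\bR)$. Here $\zeta=\Hb^{-1}g$, and $\bR$ is the orthogonal projection of $\bQ-\bI$ onto $\cT$. Put $r_a=(\zeta_a,\bR e_a)$ and $\|r\|_*=\max_a\|r_a\|$.

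A state is \emph{centered} if $\|r\|_*\le\eta$, where $\eta=\Theta^{-c_0}$ and $c_0$ is a large absolute constant. We keep the state centered by means of the potential
\[
\Psi(r)=\sum_{a=1}^n e^{\gamma\|r_a\|^2},\qquad\gamma=4\eta^{-2}\log(8n).
\]

\subsection{Parallel formulation}

One \emph{sample} is formed as follows. Draw $z$, and independent $\varrho_1,\dots,\varrho_n$ with the Rayleigh density $te^{-t^2/2}$, $t>0$. Let $z^{i,\pm}$ be $z$ with its $i$th entry replaced by $\pm\varrho_i$. For each profile define
\begin{equation}\label{eq:est}
\hat\bH_\bS\, e_i=\frac{\nabla\phi(\bS z^{i,+})-\nabla\phi(\bS z^{i,-})}{\sqrt{2\pi}\,\bS_{ii}},
\end{equation}
and put
\[
\hat g=\sum_\bS p_\bS\nabla\phi(\bS z),\qquad
\hat\bH=\sum_\bS p_\bS\hat\bH_\bS,\qquad
\hat\bQ=\sum_\bS p_\bS\hat\bH_\bS^\top\bS^2 .
\]
These are unbiased for \eqref{eq:mom}, because $\E[z_i\psi(z)]=(2\pi)^{-1/2}\E[\psi(z^{i,+})-\psi(z^{i,-})]$.

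\begin{algorithm}[h]
\caption{Path-following parallel stochastic Newton method}\label{alg:1}
\begin{algorithmic}[1]
\Statex \textbf{Parameters:} $q$; $\alpha=\Theta^{-c_1}$; $\beta_{\max}=\Theta^{c_1}n\kappa^4$, for an absolute constant $c_1\gg c_0$
\Statex \textbf{Initialization:} $x=0$, $\bC=(\E\bS^2)^{-1/2}$, $\beta=0$
\While{$\beta<\beta_{\max}$}
\State Draw samples in parallel and form the estimates $\tilde r,\tilde\bH$ of Lemma~\ref{lem:est}
\State $v=(v_0,\mathbf V)\gets\nabla\Psi(\tilde r)$ and $N\gets\|v\|+\sqrt n$
\State $(u,\bU)\gets-\frac\alpha N(\tilde\bH^{-1}v_0,\mathbf V)$
\State $x\gets x+\bC u$ and $\bC\gets\bC(\bI+\bU)$
\State $\beta\gets\beta+\alpha^2(\beta+1/\kappa)/\sqrt n$
\EndWhile
\State Return whichever of $x$ and $x^0$ has the smaller gradient norm
\end{algorithmic}
\end{algorithm}

If a step is undefined, the algorithm returns $x^0$.

For a banded function we apply Algorithm~\ref{alg:1} to overlapping windows of consecutive coordinates, the sets used by the list sampling of \cite{PSN}.

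\begin{algorithm}[h]
\caption{Windowed method for bandwidth $b$}\label{alg:2}
\begin{algorithmic}[1]
\Statex \textbf{Parameters:} $\ell=\lceil\frac12\sqrt\kappa\log(8\kappa)\rceil$; a partition of $[n]$ into consecutive intervals $I_j$ of length $b\ell$ (the last may be shorter); windows $W_j=I_{j-1}\cup I_j\cup I_{j+1}$
\For{$k=0,1,2,\dots$}
\For{each $j$ in parallel}
\State Obtain $y^j$ by running Algorithm~\ref{alg:1} from $x^k$ on the variables in $W_j$, with the others fixed
\State $x^{k+1}_{I_j}\gets y^j_{I_j}$
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Main convergence results}

\begin{theorem}\label{thm:core}
Under Assumptions~\ref{as:1} and~\ref{as:2}, for every integer $q\ge1$, the output $x$ of Algorithm~\ref{alg:1} satisfies
\[
\E\|\nabla f(x)\|^2\le\frac{\|\nabla f(x^0)\|^2}{24\kappa^2}.
\]
With $P=(2b\log(2n\kappa))^{O(q^2)}$, the algorithm uses at most $P\sqrt n$ rounds, each of at most $Pn^{4/q}\kappa^{1/q}$ parallel gradient evaluations. It uses at most $Pn^{3/2+4/q}\kappa^{1/q}$ arithmetic operations.
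\end{theorem}

\begin{theorem}\label{thm:band}
Let $f$ satisfy Assumption~\ref{as:1} and have bandwidth $b$. For every integer $q\ge1$, Algorithm~\ref{alg:2} satisfies
\[
\E\|x^k-x^*\|^2\le2^{-k}\|x^0-x^*\|^2 .
\]
One iteration uses at most
\begin{equation}\label{eq:main}
\kappa^{1/4+3/q}\,(2b\log(2\kappa))^{O(q^2)}
\end{equation}
evaluations of $\nabla f$, and at most $n$ times this many arithmetic operations.
\end{theorem}

If $b=\kappa^{o(1)}$, the choice $q=\lceil(\log\kappa/\log(2b\log(2\kappa)))^{1/3}\rceil$ makes \eqref{eq:main} equal to $\kappa^{1/4+o(1)}$.

\begin{corollary}\label{cor}
Let $f$ be convex, $C^2$ and $L$-smooth, of fixed bandwidth, with a minimizer within a known distance $R$ of $x^0$. Then $(LR^2/\varepsilon)^{1/4+o(1)}$ gradient evaluations give a point $x$ with $\E f(x)-\min f\le\varepsilon$, in any dimension.
\end{corollary}

\section{Complexity Analysis}

This section proves the lemmas behind Theorem~\ref{thm:core}, and the appendix puts them together. The exponents hidden by $\lesssim$ in Lemmas~\ref{lem:cond}--\ref{lem:var} do not depend on $c_0$. We may therefore take $c_0$ large enough to absorb them.

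\subsection{Sampling lemmas}

A continuous function $\psi$ is \emph{regular} if it is additive and $\psi_0\le\psi\le\kappa\psi_0$ for some sum $\psi_0$ of squares of affine functions. Gaussian fourth moments and Minkowski's inequality then give $(\E\psi(z)^2)^{1/2}\le2\kappa\,\E\psi(z)$.

A product law is \emph{admissible} if it is standard Gaussian, except possibly on one level, where each coordinate is Rayleigh with a prescribed sign.

The first lemma is the main use of sparsity. Its point is that $\|y\|_\infty$ appears where a general function would need $\|y\|$.

\begin{lemma}\label{lem:add}
If $\psi$ is regular, $y\in\R^n$ and $\nu$ is admissible, then
\[
|\E[\langle y,z\rangle\psi(z)]|\le3D\rho\,\|y\|_\infty\,\E\psi(z),\qquad \E_\nu\psi\le9\rho\,\E\psi(z).
\]
\end{lemma}

\begin{proof}
Fix a level $\cL$ and put $\psi_i(z_i)=\E[\psi\mid z_i]-\E\psi$. By additivity,
\[
0\le\E[\psi\mid z_\cL]=\E\psi+\sum_{i\in\cL}\psi_i(z_i)\qquad\text{for every }z_\cL .
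\]
Hence $\sum_{i\in\cL}\sup(-\psi_i)\le\E\psi$. Each $\psi_i$ has mean zero, so $\sum_{i\in\cL}\E|\psi_i|\le2\E\psi$. Split at $|z_i|=\rho$ and use Cauchy--Schwarz on the tail:
\[
\sum_{i\in\cL}\E|z_i\psi_i|\le2\rho\,\E\psi+2n\kappa\,(\E[z_1^2\mathbf 1_{|z_1|>\rho}])^{1/2}\,\E\psi\le3\rho\,\E\psi .
\]
Summing over the levels gives the first claim. The second follows because a signed Rayleigh density is at most $\sqrt{2\pi}|t|$ times the Gaussian density.
\end{proof}

\begin{lemma}\label{lem:cond}
At a centered state, $\Hb_{ii}\le2$, $\Hb\preceq2D\bI$, $\|\bQ\|\lesssim1$ and $\|\Hb^{-1}\|\lesssim1$. Moreover, for every $u\in\R^n$ and $\bX\in\R^{n\times n}$,
\begin{equation}\label{eq:up}
\E\|u+\bX\xi\|_\bH^2\lesssim\|u\|^2+\|\bX\|_F^2,\qquad \E\|\bX\omega\|_\bH^2\lesssim\|\bX\|_F^2 .
\end{equation}
\end{lemma}

\begin{proof}
The principal submatrix of $\bH$ on any level is diagonal. Splitting a vector into its $D$ levels gives
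\begin{equation}\label{eq:diag}
\|y\|_\bH^2\le D\sum_i\bH_{ii}y_i^2 .
\end{equation}
Since $\Hb_{ii}\le\bQ_{ii}\le2$, we get $\Hb\preceq2D\bI$.

By \eqref{eq:sand}, $\bH_{ii}\le\kappa\E[\bH_{ii}\mid\bS]$. If $Z$ is standard normal given $\bS$, splitting at $|Z|=\rho$ therefore gives $\E[\bH_{ii}Z^2\mid\bS]\le(\rho^2+1)\E[\bH_{ii}\mid\bS]$. Each of $(\bX\xi)_i$ and $(\bX\omega)_i$ is such a $Z$ times a factor of at most $\sigma\|\bX^\top e_i\|$. With \eqref{eq:diag}, this proves \eqref{eq:up}.

Next, Cauchy--Schwarz and \eqref{eq:diag} give
\begin{equation}\label{eq:Q}
|y^\top\bQ v|\le\|y\|_{\Hb}\,(\E\|\bS^2v\|_\bH^2)^{1/2}\le\sqrt{2D}\,\sigma^2\|y\|_{\Hb}\|v\|,
\end{equation}
so $\|\bQ\|\le2D\sigma^2$. Entries of $\bQ$ at incomparable pairs vanish. The diagonal block of $\bQ$ on each tier is symmetric, because $\bS$ is scalar there. Hence $\bQ=\bI+\mathbf N+\mathbf E$, where $\mathbf N$ is strictly block upper triangular with respect to the $q$ tiers, and $\|\mathbf E\|\le2\sqrt D\eta$ by \eqref{eq:col}. Since $\mathbf N^q=0$,
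\[
\|(\bI+\mathbf N)^{-1}\|\le(2D\sigma^2+3)^q\le\Theta^3 .
\]
For large $c_0$ it follows that $\|\bQ^{-1}\|\le2\Theta^3$. Now \eqref{eq:Q} gives $\|y\|\lesssim\|\bQ^\top y\|\lesssim\|y\|_{\Hb}$.
\end{proof}

\subsection{Motion of the residual}

\begin{lemma}\label{lem:jac}
Let a centered state move with velocity $\dot x=\bC u$, $\dot\bC=\bC\bU$, $\dot\beta=0$, where $w=(u,\bU)\in\R^n\times\cT$. Then
\[
\|\dot r\|+\|\dot\Hb\|\lesssim\|w\|,\qquad \|w\|^2\lesssim\langle(\Hb u,\bU),\dot r\rangle .
\]
\end{lemma}

\begin{proof}
Assume $\|w\|=1$ and put $d=u+\bU\xi$. The time derivative of $\nabla\phi(\xi)$ is $\bU^\top\nabla\phi(\xi)+\bH d$. With $\bY=\E[\bH d\,\omega^\top]$, \eqref{eq:mom} gives
\[
\dot g=\bU^\top g+\E[\bH d],\qquad
\dot\Hb=\bU^\top\Hb+\bY,\qquad
\dot\bQ=\bU^\top\bQ+\E[\bH d\,\xi^\top].
\]
The term $\bU^\top g$ can be large, but it cancels in the derivative of $\zeta$:
\[
\Hb\dot\zeta=\dot g-\dot\Hb\zeta=\E[\bH d]-\bY\zeta .
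\]

\emph{Upper bound.} Let $J=\E\|d\|_\bH^2$, so $J\lesssim1$ by \eqref{eq:up}. Testing against a vector or a matrix, and using Cauchy--Schwarz and \eqref{eq:up}, gives
\begin{equation}\label{eq:J}
\|\E[\bH d]\|+\|\E[\bH d\,\xi^\top]\|_F+\|\bY\|_F\lesssim\sqrt J .
\end{equation}
For a unit vector $v$ write $4v^\top\bH d=\|v+d\|_\bH^2-\|v-d\|_\bH^2$. For fixed $\bS$, both terms are regular functions of $z$, by \eqref{eq:sand} and because $\bU\in\cT$. Lemma~\ref{lem:add} with $y=\bS^{-1}\zeta$, followed by \eqref{eq:up}, shows that $\|\bY\zeta\|\lesssim\eta$. Together with Lemma~\ref{lem:cond}, these bounds prove the first claim.

\emph{Lower bound.} Since $\bU^2\in\cT$,
\[
\langle\bU,\bU^\top\bQ\rangle=\langle\bU^2,\bI+\bR\rangle\ge\sum_i\bU_{ii}^2-\|\bR\|.
\]
By \eqref{eq:col}, it follows that
\begin{equation}\label{eq:pair}
\langle(\Hb u,\bU),\dot r\rangle\ge J+\sum_i\bU_{ii}^2-O_\Theta(\eta).
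\end{equation}
The matrix $\dot\Hb$ is symmetric, so $\Hb\bU-\bU^\top\Hb=\bY-\bY^\top$. Put $\bW=\Hb^{1/2}\bU\Hb^{-1/2}$. By \eqref{eq:J}, $\|\bW-\bW^\top\|_F^2\lesssim J$. Since $\bU$ is triangular, $\tr\bW^2=\sum_i\bU_{ii}^2$. Thus
\[
\|\bU\|_F^2\lesssim\|\bW\|_F^2=\tr\bW^2+\tfrac12\|\bW-\bW^\top\|_F^2\lesssim J+\sum_i\bU_{ii}^2 .
\]
Also $\|u\|^2\lesssim\E\|u\|_\bH^2\le2J+2\E\|\bU\xi\|_\bH^2\lesssim J+\|\bU\|_F^2$. Hence $1\lesssim J+\sum_i\bU_{ii}^2$, and \eqref{eq:pair} proves the second claim for large $c_0$.
\end{proof}

\begin{lemma}\label{lem:beta}
At a centered state,
\[
\beta\|x-x^*\|^2\lesssim n,\qquad (\beta+1/\kappa)\,\|\partial r/\partial\beta\|\lesssim\sqrt n .
\]
\end{lemma}

\begin{proof}
Let $y^*$ minimize $\phi$, so that $x_\beta=x+\bC y^*$ minimizes $f_\beta$. Define
\[
\psi(y)=\phi(y^*)-\phi(y)-\langle\nabla\phi(y),y^*-y\rangle .
\]
This function is regular, with $\psi_0(y)=\frac{1+\beta}2\|x+\bC y-x_\beta\|^2$, and $\nabla\psi(y)=\bH(y)(y-y^*)$. Using $\phi(y^*)\le\phi(\xi)$ and $g=\Hb\zeta$, we get
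\[
\E\psi(\xi)\le\tr\bQ-\zeta^\top\Hb y^*=\tr\bQ+\E[\langle\zeta,\omega\rangle\psi(\xi)]-\E[\zeta^\top\bH\xi].
\]
The first term on the right is at most $2n$. The second is at most $3D\rho\eta\,\E\psi(\xi)\le\frac12\E\psi(\xi)$ by Lemma~\ref{lem:add}. The third is $O_\Theta(n)$ by Cauchy--Schwarz and \eqref{eq:up}. Therefore
\[
(1+\beta)\|x-x_\beta\|^2\le2\E\psi(\xi)\lesssim n .
\]
The inequality $f_\beta(x_\beta)\le f_\beta(x^*)$ gives $\beta\|x_\beta-x^*\|^2+\|x_\beta\|^2\le1$. This proves the first claim, and also $\|x\|\lesssim\sqrt n$.

Let a prime denote $\partial/\partial\beta$. Since $\nabla^2f\preceq\kappa\bI$, we have $0\preceq(\beta+1/\kappa)\bH'\preceq\bH$. As in \eqref{eq:Q}, the matrices $(\beta+1/\kappa)\Hb'$ and $(\beta+1/\kappa)\bQ'$ have spectral norm $\lesssim1$, and so Frobenius norm $\lesssim\sqrt n$.

By \eqref{eq:sand}, $\|\bC\|^2\le2D$. The vector $g'=\bC^\top\E\nabla f(x+\bC\xi)$ therefore satisfies
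\[
\beta\|g'\|=\|g-\bC^\top x\|\lesssim\sqrt n,\qquad
\|g'\|/\kappa\le\|\bC\|(1+\E\|x+\bC\xi\|)\lesssim\sqrt n .
\]
The identity $\zeta'=\Hb^{-1}(g'-\Hb'\zeta)$ completes the proof.
\end{proof}

\subsection{The number of workers}

A bound on the average Hessian under one Gaussian does not by itself control the variance of the gradient. The profiles supply the missing bound.

\begin{lemma}\label{lem:var}
At a centered state, fix a profile $\bS$ and put $\varphi(z)=p_\bS\,\phi(\bS z)$. For every admissible $\nu$ and every unit vector $v$,
\[
\Var_\nu\langle v,\nabla\varphi\rangle\lesssim n^{4/q}\kappa^{1/q}.
\]
\end{lemma}

\begin{proof}
Let $\bA=\nabla^2\varphi$. Let $\mathbf B_m$ be the diagonal matrix equal to $B$ on tiers $1,\dots,m$ and to $1$ elsewhere. For every admissible $\nu'$,
\begin{equation}\label{eq:A}
\sup_z\|\bA(z)\|\lesssim\kappa,\qquad
\E_{\nu'}[v^\top\bA v]\lesssim1,\qquad
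\E_{\nu'}[\bA_{ii}(\mathbf B_mz)]\lesssim\kappa^{1/q}.
\end{equation}
The first bound follows from $\bH\preceq\kappa\Hb$. By Lemma~\ref{lem:add}, it is enough to check the others for the Gaussian law. The second follows from $p_\bS\E_z\bH(\bS z)\preceq\Hb$. For the third, if $j_1<q$ then $\bS\mathbf B_m$ is a profile of probability $\kappa^{-1/q}p_\bS$, and we use $\Hb_{ii}\le2$. If $j_1=q$ then $p_\bS\le1/\kappa$, and we use $\bH_{ii}\le2\kappa$.

Let $\bA^m$ and $\psi^m$ be the conditional expectations under $\nu$ of $\bA$ and $\langle v,\nabla\varphi\rangle$, given the coordinates in tiers $1,\dots,m$.

\emph{Step 1: curvature along a segment.} Fix $k$ in tier $m$. We claim that, whenever the other conditioned coordinates lie in $[-\rho,\rho]$,
\begin{equation}\label{eq:seg}
\int_{-\rho}^{\rho}\bA^m_{kk}\,dz_k\le\Lambda\qquad\text{with }\Lambda\lesssim n_0^2\kappa^{1/q}.
\end{equation}
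Let $X$ be the set of vertices in tiers $1,\dots,m$ comparable with $k$, so $|X|\le n_0$. Define $\chi(z_X)$ by averaging $\varphi$ over the coordinates outside $X$, using $N(0,B^2)$ in tiers $1,\dots,m$ and $\nu$ in the later tiers. Then $\chi$ is convex and additive. Since $\partial_k\varphi$ depends only on coordinates comparable with $k$, we have $\partial_k^2\chi=\bA^m_{kk}$.

Subtract the tangent at zero, so that $\chi\ge\chi(0)=0$. For standard Gaussian $z_X$, convexity, integration by parts and \eqref{eq:A} give
\[
\Xi:=\E\chi(Bz_X)\le\E\langle\nabla\chi(Bz_X),Bz_X\rangle=B^2\,\E\tr\nabla^2\chi(Bz_X)\lesssim n_0\kappa^{1/q}.
\]
Jensen's inequality gives $\E\chi(Bz_ie_i)\le\Xi$. Since $\mathbb P(z_i\ge1)>1/7$, it follows that $\chi(te_i)\le7\Xi$ for $|t|\le B$. If $\|y\|_\infty\le2\rho$, convexity across levels and additivity within each level give
\[
\chi(y)\le\frac1D\sum_{i\in X}\chi(Dy_ie_i)\le7n_0\Xi .
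\]
By convexity, $|\partial_k\chi|\le7n_0\Xi/\rho$ on the cube of radius $\rho$. This proves \eqref{eq:seg}.

\emph{Step 2: summing the influences.} Now let $z\sim\nu$, and let $z^{(k)}$ be $z$ with $z_k$ replaced by an independent copy $z_k'$. Reveal the tiers in order and apply the Efron--Stein inequality within each:
\[
\Var_\nu\langle v,\nabla\varphi\rangle\le\frac12\sum_m\sum_{k\in\text{tier }m}\E\big(\psi^m(z)-\psi^m(z^{(k)})\big)^2 .
\]
The event that $|z_k'|$ or some $|z_i|$ exceeds $\rho$ has probability at most $(n+1)e^{-\rho^2/2}$. By the first bound in \eqref{eq:A}, these events contribute $\lesssim1$ to the whole sum. Outside that event, $\partial_k\psi^m=(\bA^mv)_k$, Cauchy--Schwarz and \eqref{eq:seg} give
\[
\big(\psi^m(z)-\psi^m(z^{(k)})\big)^2\le\Lambda\left|\int_{z_k'}^{z_k}\frac{(\bA^mv)_k^2}{\bA^m_{kk}}\,dt\right|,
\]
where $t$ is the $k$th coordinate. A given $t$ lies between $z_k$ and $z_k'$ with probability at most $2e^{-t^2/2}$. The integrand does not depend on the other coordinates of the level $\cL$ containing $k$. So the expectation of the right side is at most
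\[
2\sqrt{2\pi}\,\Lambda\,\E_{\nu'}\big[(\bA^mv)_k^2/\bA^m_{kk}\big],
\]
where the admissible law $\nu'$ is $\nu$ with $\cL$ made Gaussian.

The matrix $\bA^m$ is positive definite and its principal submatrix on $\cL$ is diagonal. Bessel's inequality in the $\bA^m$ inner product gives
\[
\sum_{k\in\cL}(\bA^mv)_k^2/\bA^m_{kk}\le v^\top\bA^mv .
\]
By \eqref{eq:A}, each level contributes $\lesssim\Lambda$. There are $D$ levels, and \eqref{eq:n0} finishes the proof.
\end{proof}

\begin{lemma}\label{lem:est}
At a centered state, one round of $\lesssim n^{4/q}\kappa^{1/q}$ gradient evaluations gives $\tilde r\in\R^n\times\cT$ and a symmetric $\tilde\bH$, supported on comparable pairs, such that
\[
\|\tilde r-r\|_*\le\alpha,\qquad\|\tilde\bH-\Hb\|\le\alpha .
\]
The failure probability can be made any fixed negative power of $n\kappa\Theta$. The arithmetic cost is $\lesssim n^{1+4/q}\kappa^{1/q}$.
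\end{lemma}

\begin{proof}
\emph{Cost of a sample.} Changing $z_i$ changes the query point only on $T_i$. It changes $\nabla f$ only on $T_i$ and its neighbors, and the neighbors outside $T_i$ are ancestors of $i$. Each such set meets at most $2bD$ others from the same level. Greedy coloring splits a level into $2bD+1$ classes within which the sets are disjoint. All the changes in a class can be read from one gradient. A sample therefore costs $O(4^qbD^2)\lesssim1$ gradients. Since $\sum_i|T_i|\le nD$, it costs $\lesssim n$ operations.

\emph{Variance of a sample.} For signs $y_i$ on a level $\cL$, additivity gives
\[
\sum_{i\in\cL}y_i\big[\nabla\phi(\bS z^{i,+})-\nabla\phi(\bS z^{i,-})\big]=\nabla\phi(\bS z^{+})-\nabla\phi(\bS z^{-}),
\]
where $z^\pm$ is $z$ with entries $\pm y_i\varrho_i$ on $\cL$. Both $z^+$ and $z^-$ have admissible laws. Standard deviation is a convex function of $y$, and $\bS\succeq\bI$. Summing over the levels, Lemma~\ref{lem:var} gives
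\[
\Var(p_\bS\,v^\top\hat\bH_\bS\,y)\lesssim n^{4/q}\kappa^{1/q}\|v\|^2\|y\|_\infty^2\qquad\text{for all }v,y.
\]
Take $v=e_a$ and average over uniform random signs $y$. The same bound then holds for the mean square error of each row of $p_\bS\hat\bH_\bS$.

Let $\delta$ be any fixed negative power of $\Theta$. After averaging $\lesssim n^{4/q}\kappa^{1/q}$ samples, we have
\begin{equation}\label{eq:noise}
\Var(v^\top\hat g)\le\delta^2\|v\|^2,\qquad\Var(v^\top\hat\bH y)\le\delta^2\|v\|^2\|y\|_\infty^2,
\end{equation}
and each row of $\hat\bH$ and each column of $\hat\bQ$ has mean square error at most $\delta^2$.

\emph{The Newton direction.} With independent averaged pairs $(\hat g_t,\hat\bH_t)$, all drawn in the same round, iterate
\[
y_0=0,\qquad y_{t+1}=y_t+\tfrac1{2D}(\hat g_t-\hat\bH_ty_t).
\]
Let $s_t=\|\E(y_t-\zeta)(y_t-\zeta)^\top\|$. Then $s_0\le n$ and $\E(y_t)_i^2\le2+2s_t$.

We use the $\pi/2$ theorem \cite{Nes98}: if $\bW,\bX\succeq0$, then $\langle\bW,\bX\rangle\le\frac\pi2\max_i\bX_{ii}\cdot\max_{y\in\{\pm1\}^n}y^\top\bW y$. Apply it to the quadratic form $y\mapsto\Var(v^\top\hat\bH_ty)$ and $\bX=\E y_ty_t^\top$. By \eqref{eq:noise}, the noise in step $t$ has second moment at most $9\delta^2(1+s_t)$ in every unit direction. Its conditional mean is zero. Lemma~\ref{lem:cond} therefore gives
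\[
s_{t+1}\le(1-1/K)s_t+9\delta^2(1+s_t)
\]
for some $K\lesssim1$ independent of $\delta$. For small $\delta$, we reach $s_t=O(K\delta^2)$ in $O(K\log(n/\delta))\lesssim1$ steps. This bounds the mean square error of every coordinate of $y_t$.

\emph{Confidence.} Suppose that an estimate has error at most $\delta'$ with probability at least $3/4$. Among $k$ independent copies, select one that lies within $2\delta'$ of more than half of them. Except with probability $e^{-k/8}$, such a copy exists and has error at most $3\delta'$. Do this, with $k=O(\log(n\kappa\Theta))$, for each $\zeta_a$, each column of $\bR$ and each row of $\Hb$. For $i\in T_a$, take both $\tilde\bH_{ia}$ and $\tilde\bH_{ai}$ from the estimate of row $a$. By \eqref{eq:col}, a small enough $\delta$ gives the claim.
\end{proof}

\section{Analysis and Comparison with Existing Methods}

\subsection{Methods that use only the gradient}

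The table lists the costs under Assumption~\ref{as:1} for fixed bandwidth, omitting logarithmic factors.

\begin{center}
\begin{tabular}{|l|l|}\hline
Method & Gradient evaluations\\\hline
PSN \cite{PSN}, one gradient per iteration & $\kappa$\\
Accelerated gradient \cite{Nes} & $\kappa^{1/2}$\\
Center of gravity \cite{NY} & $n$\\\hline
Algorithm~\ref{alg:1}, restarted & $n^{1/2}(n\kappa)^{o(1)}$\\
Algorithm~\ref{alg:2} & $\kappa^{1/4+o(1)}$\\\hline
\end{tabular}
\end{center}

For PSN, Assumption~\ref{as:1} supplies only the matrices $\mathbf M=L\bI$ and $\mathbf G=\mu\bI$. The rate $\sigma_p$ of \cite{PSN} is then at most $1/\kappa$ for any number of workers.

A banded Hessian at one point is cheap to approximate by finite differences. Accelerated second-order methods such as \cite{MS} can use it, but their guarantees depend on a Lipschitz constant of the Hessian. No such constant is available here.

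\subsection{Methods for sums of convex terms}

The closest results assume that $f$ is presented as a sum of \emph{convex} terms, each depending on few variables and each with its own oracle. In that model a nearly linear number of calls to the terms suffices \cite{DJLPY}. Nearly linear time is possible for small treewidth when self-concordant barriers are supplied \cite{DLY}. Terms in two variables on general graphs are treated in \cite{Two}. When such a presentation is available, the bounds of \cite{DJLPY,DLY} on local work are better than ours.

A gradient oracle does not provide such a presentation, and one need not exist. In the variables $(s,y_1,y_2,t)$ consider
\[
f=M(s^2+t^2)+0.8\|y\|^2+\vartheta(y)\big[\tfrac12(y_1^2-y_2^2)\sin s+y_1y_2\sin t\big].
\]
Here $\vartheta$ is a smooth compactly supported cutoff with values in $[0,1]$, equal to $1$ near zero, with $\|y\|\|\nabla\vartheta\|+\|y\|^2\|\nabla^2\vartheta\|$ uniformly small. Since $1.6>\sqrt2$, this function satisfies Assumption~\ref{as:1} for large $M$. It has bandwidth two.

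Suppose that $f=f_1(s,y)+f_2(y,t)$ with both terms convex. Near $y=0$ we must have $f_1=Ms^2+\frac12(y_1^2-y_2^2)\sin s+\chi(y)$ for some $\chi$. Taking $\sin s=\pm1$ gives $\Delta\chi\ge2$ in the sense of distributions. Taking $\sin t=\pm1$ in $f_2$ gives $3.2-\Delta\chi\ge2$, a contradiction.

\section{Conclusion}

Knowing only that the Hessian is banded, a parallel stochastic Newton method lowers the exponent of $\kappa$ from $1/2$ to $1/4+o(1)$. This holds both for gradient evaluations and for arithmetic. The result is asymptotic: the hidden factors are large, and we make no claim about practical performance or rounding errors. We have not proved that $1/4$ is optimal, and we do not know whether $\kappa^{o(1)}$ gradients suffice. The argument gives no improvement on two-dimensional grids, whose separators are too large.

\appendix
\section{Proof of Theorem \ref{thm:core}}

The constant $c_0$ is now fixed, so $\gamma\lesssim1$. Until $c_1$ is chosen below, hidden exponents may depend on $c_0$ but not on $c_1$. We show by induction that $\Psi(r)\le8n$ as long as the estimates of Lemma~\ref{lem:est} are accurate. This invariant implies $\|r\|_*\le\eta/2$. Initially $\phi(y)=\frac12\|\bC y\|^2$, so $r=0$ and $\Psi(r)=n$.

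\emph{The potential.} The blocks of $v=\nabla\Psi(\tilde r)$ are $v_a=2\gamma e^{\gamma\|\tilde r_a\|^2}\tilde r_a$. Considering separately the cases $\gamma\|\tilde r_a\|^2\le1$ and $\gamma\|\tilde r_a\|^2>1$ gives
\begin{equation}\label{eq:exp}
e^{\gamma\|\tilde r_a\|^2}\le3+\|v_a\|.
\end{equation}
On the unit ball, the Hessian of $y\mapsto e^{\gamma\|y\|^2}$ has norm at most $6\gamma^2e^{\gamma\|y\|^2}$. So if $\|r'\|_*\le1$ and $\|r'-\tilde r\|_*\le\delta\le1/(3\gamma)$, then
\begin{equation}\label{eq:pot}
\Psi(r')\le2\Psi(\tilde r),\qquad\|\nabla\Psi(r')-v\|\le36\gamma^2\delta N .
\end{equation}

\emph{One iteration.} Let $w=(u,\bU)$ be the step. By Lemma~\ref{lem:cond}, for small $\alpha$ we have $\alpha\|v\|/N\lesssim\|w\|\lesssim\alpha$. Follow the update in two legs, each of unit duration.

On the first leg the state is $(x+t\bC u,\bC(\bI+t\bU),\beta)$. Its velocity, in the sense of Lemma~\ref{lem:jac}, is
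\[
w_t=(u_t,\bU_t)=\big((\bI+t\bU)^{-1}u,\ (\bI+t\bU)^{-1}\bU\big)=w+O_\Theta(\alpha^2).
\]
On the second leg $\beta$ increases linearly to its new value. While the state is centered, Lemmas~\ref{lem:jac} and~\ref{lem:beta} give $\|\dot r\|\lesssim\alpha$ on the first leg and $\|\dot r\|\lesssim\alpha^2$ on the second. For small $\alpha$ the total change is less than $\eta/2$, so the state stays centered throughout. By \eqref{eq:pot}, $\nabla\Psi(r)=v+O_\Theta(\alpha N)$ along both legs.

If $\|v\|<\sqrt n$, then \eqref{eq:exp} gives $\Ps i$-free control of the potential: $\Psi(\tilde r)\le3n+\sqrt n\|v\|\le4n$. By \eqref{eq:pot}, the new potential is at most $8n$.

If $\|v\|\ge\sqrt n$, then $\alpha\lesssim\|w_t\|$. On the first leg $\Hb=\tilde\bH+O_\Theta(\alpha)$, so
\[
\nabla\Psi(r)=-\frac N\alpha(\Hb u_t,\bU_t)+O_\Theta(\alpha N).
\]
Lemma~\ref{lem:jac} gives $\dot\Psi\le-\alpha N/K+K\alpha^2N$ for some $K\lesssim1$. After enlarging $K$, we also have $\dot\Psi\le K\alpha^2N$ on the second leg. Choose $c_1$ so large that $\alpha\le1/(2K^2)$ and all the earlier smallness requirements hold. Then the potential does not increase, and the induction is complete.

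\emph{Termination.} Each iteration multiplies $\beta+1/\kappa$ by $1+\alpha^2/\sqrt n$, so there are $\lesssim\sqrt n$ iterations. By Lemma~\ref{lem:est} and a union bound, all estimates are accurate with probability at least $1-(7\kappa)^{-2}$. On that event, Lemma~\ref{lem:beta} and the choice of $\beta_{\max}$ give
\[
\|\nabla f(x)\|\le\kappa\|x-x^*\|\le1/(7\kappa).
\]
In every case the output has gradient norm at most $1$. Its expected squared gradient norm is therefore at most $2/(49\kappa^2)\le1/(24\kappa^2)$.

Since $\tilde\bH$ is supported on comparable pairs, eliminating descendants before ancestors creates no fill. Solving with $\tilde\bH$ and multiplying in $\cT$ thus cost $O(nD^2)$ operations. The stated costs follow from Lemma~\ref{lem:est} and $\Theta=(2b\log(2n\kappa))^{O(q^2)}$. \qed

\section{Proofs of Theorem \ref{thm:band} and Corollary \ref{cor}}

\emph{Contraction.} Fix $x=x^k$ and a window $W=W_j$, and write $y=y^j$. Intervals with indices out of range are empty. We have $\nabla f(y)=\bA(y-x^*)$, where $\bA$ is the average of $\nabla^2f$ on the segment from $x^*$ to $y$. This matrix has bandwidth $b$ and spectrum in $[\mu,L]$. Since $y=x$ outside $W$,
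\[
(y-x^*)_W=(\bA_{WW})^{-1}\big(\nabla_Wf(y)-d\big),\qquad d=\bA_{WW^c}(x-x^*)_{W^c}.
\]
The vector $d$ is supported within distance $b$ of $W^c$, and $\|d\|\le L\|(x-x^*)_{I_{j-2}\cup I_{j+2}}\|$.

Chebyshev approximation gives a polynomial $p$ of degree at most $\ell-1$ with $|1/t-p(t)|\le2e^{-2\ell/\sqrt\kappa}/\mu\le1/(4L)$ on $[\mu,L]$. The matrix $p(\bA_{WW})$ has bandwidth $(\ell-1)b$, so $p(\bA_{WW})d$ vanishes on $I_j$. Hence
\[
\|(y-x^*)_{I_j}\|^2\le\frac2{\mu^2}\|\nabla_Wf(y)\|^2+\frac18\|(x-x^*)_{I_{j-2}\cup I_{j+2}}\|^2 .
\]
Apply Theorem~\ref{thm:core} to each window and sum over $j$. Every coordinate lies in at most three windows, so
\[
\E\big[\|x^{k+1}-x^*\|^2\mid x^k\big]\le\frac{6\|\nabla f(x)\|^2}{24\kappa^2\mu^2}+\frac14\|x-x^*\|^2\le\frac12\|x-x^*\|^2 .
\]

\emph{Cost.} Each window has $O(b\sqrt\kappa\log(2\kappa))$ variables. By Theorem~\ref{thm:core}, it needs at most \eqref{eq:main} gradients. Windows whose indices agree modulo $4$ are separated by at least $b$ coordinates, so one evaluation of $\nabla f$ answers one query for each of them. The four residue classes together cost four times as much. The window sizes sum to at most $3n$, which gives the arithmetic bound. \qed

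\emph{Proof of Corollary~\ref{cor}.} Apply Theorem~\ref{thm:band} to $F=f+\frac{\varepsilon}{2R^2}\|\cdot-x^0\|^2$. This function has the same bandwidth and $\kappa=1+LR^2/\varepsilon$. Its minimizer $x_F$ is within distance $R$ of $x^0$, and $\min F\le\min f+\varepsilon/2$. After $\lceil\log_2\kappa\rceil$ iterations we have $\E\|x-x_F\|^2\le R^2/\kappa$. Smoothness of $F$ then gives $\E F(x)-\min F\le\varepsilon/2$. \qed

\end{document}
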